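\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Oh}{\mathcal O}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dig}{dig}

\title{Matching Observations without Randomness: The Exact MLE in Optimal Time via Deterministic Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ known distributions has produced $n$ of $N=kn$ observations, and the labels have been lost. Chewi, Yang, Ghosh, Parekh and Ramchandran compute the maximum likelihood estimator (MLE) of the labels, with high probability, in $\tilde\Oh(k^3n^2)$ time. For large $n$, a randomized algorithm of Tokuyama and Nakano attains the optimal time $\Oh(kN)$. The known deterministic algorithms are either superlinear in $N$ or multiply $N$ by a factor at least exponential in $k$. We show that randomness is unnecessary. If the log-likelihoods are given with $\Oh(\log N)$ bits, the exact MLE can be computed deterministically in time $\Oh(kN)+2^{k^{\Oh(1)}}$. This is optimal up to an absolute constant once $n$ is large in terms of $k$. For arbitrary real log-likelihoods, accessed only by additions and comparisons, the first term becomes $\Oh(kN\log^2k)$. In both cases, after one run the MLE for any other vector of sample sizes costs only $\Oh(N)+2^{k^{\Oh(1)}}$.
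\end{abstract}

\section{Introduction}

Consider $k$ known sources whose outputs have been pooled into one unlabelled list of $N$ observations. We are told how many observations came from each source, say $n=N/k$, and we want to restore the labels. The maximum likelihood estimator (MLE) is a maximum weight matching of observations to sources in which every source is used $n$ times. The weights are the $kN$ log-likelihoods.

Chewi et al.~\cite{chewi} study this problem for fixed $k$ and $n\to\infty$. They make $n$ copies of each source, keep $\Oh(\log n)$ random edges between each observation and each group of copies, and run the Hungarian algorithm. Their main theorem says that this returns the MLE with high probability, and the running time is $\tilde\Oh(k^3n^2)$.

We work in the same regime, but we sparsify deterministically and with the help of the data. Our main result, Theorem~\ref{thm:main}, is an algorithm that always returns the MLE. When each weight fits in a machine word and $n$ is large, its worst-case running time is $\Oh(kN)=\Oh(k^2n)$, with an absolute constant. No algorithm, randomized or not, can do better. For arbitrary real weights we lose a factor $\log^2k$. The main work does not depend on the sample sizes. If these are uncertain, each further hypothesis about them can be fitted in $\Oh(N)$ time, which is the time needed to write down the labels.

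The algorithm places observations in bins according to the approximate ranks of their $\binom k2$ log-likelihood ratios. A small transportation problem on the bins then fixes the labels of almost all observations. The difficulty is that an observation has $\binom k2$ ratios, while we may spend only $\Oh(k)$ steps on it. The main new ingredient, Lemma~\ref{lem:locate}, compares all pairwise differences of $k$ words with polynomially many thresholds in $\Oh(k)$ steps.

We next compare these bounds with the literature on transportation problems, where better bounds than that of~\cite{chewi} are known. The closest work is by Tokuyama and Nakano~\cite{tn}, who use random sampling to obtain time $\Oh(kN+k^{2.5}N^{0.5}\log^{1.5}N)$ for real weights. Deterministically, successive shortest paths with heaps take $\Oh(k^2N\log N)$ time; see~\cite{tnh,brenner} for versions with general supplies. Prune-and-search is linear in $N$~\cite{megiddo,zemel}, but multiplies $N$ by a factor at least exponential in $k$. For polynomially bounded integer weights, general flow algorithms take $(kN)^{1+o(1)}$ time deterministically~\cite{brand} and $kN\log^{\Oh(1)}N$ expected time~\cite{wice}. We know of no earlier deterministic bound $\Oh(kN)+f(k)$, for any function $f$, and of no earlier bound $\Oh(N)+f(k)$ for refitting after $\Oh(kN)+f(k)$ preprocessing.

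Two limitations remain. Our additive term is exponential in a power of $k$, whereas the randomized bound of~\cite{tn} is linear as soon as $n\gtrsim k^2\log^3k$. Also, we do not know whether the factor $\log^2k$ can be removed for worst-case real weights.

\subsection{Organization of the Paper}

Section~\ref{sec:setting} defines the problem and the two models of computation. Section~\ref{sec:alg} reviews prices, introduces summaries, states the main theorem, and reduces it to the construction of a summary. The cost of that construction is stated in Subsection~\ref{sub:bounds}, applied to continuous data in Subsection~\ref{sub:example}, and proved in Subsection~\ref{sub:proofs}.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. All constants hidden by $\Oh(\cdot)$ are absolute; in particular, they do not depend on $k$. For real $x$, $\{x\}$ is its fractional part and $\|x\|$ is its distance to the nearest integer.

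\section{The Matching Problem}\label{sec:setting}

\subsection{Setting \& Models of Computation}

Let $2\le k\le N$. We are given observations $X_1,\dots,X_N$, densities $p_1,\dots,p_k$, and nonnegative integer \emph{counts} $n_1,\dots,n_k$ with sum $N$. The setting of~\cite{chewi} is $n_j=n$ for all $j$. The input consists of the counts and the \emph{weights} $w_{ij}=\ln p_j(X_i)$, which we take to be finite. (As usual, $-\infty$ can be replaced by a sufficiently negative number.) A \emph{matching} is a map $\theta:[N]\to[k]$ with $|\theta^{-1}(j)|=n_j$ for all $j$. An MLE is a matching that maximizes $\sum_iw_{i,\theta(i)}$. Except in Subsection~\ref{sub:example}, nothing is assumed about how the weights arose.

In the \emph{word model}, the machine is a word RAM with multiplication and word length $\omega\ge\log_2(kN)$. The weights are fixed-point numbers, which we regard as integers of one word each. In the \emph{real model}, the weights are arbitrary reals that can only be added, subtracted and compared, and bookkeeping is done on words of length $\omega=\Theta(\log N)$.

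Call a quantity \emph{small} if it is at most $2^{k^{\Oh(1)}}\omega^{\Oh(k)}$. Products and fixed powers of small quantities are small. If $\omega=\Oh(\log N)$, every small quantity is at most
\begin{equation}\label{eq:small}
N+2^{k^{\Oh(1)}}.
\end{equation}
Indeed, $(\ln N)^{2r}\le(2r)!\,N$, so $f\cdot(\ln N)^r\le N+f^2(2r)!$.

\subsection{Removing Ties}

We may assume that
\begin{equation}\label{eq:distinct}
w_{ia}-w_{ib}\ne w_{i'a}-w_{i'b}\quad\text{for }i\ne i',\ a\ne b.
\end{equation}
In the word model, replace $w_{ij}$ by $Mw_{ij}+ij$, where $M=kN^2+1$. The added terms contribute less than $M$ to any matching, so an optimum for the new weights is an optimum for the old ones. Property~\eqref{eq:distinct} holds because $0<|(i-i')(a-b)|<M$. We also add a common constant to make the weights nonnegative. They still occupy $\Oh(1)$ words each.

In the real model, use $w_{ij}+\varepsilon ij$ for a sufficiently small $\varepsilon>0$. This is simulated by storing pairs and comparing them lexicographically. Either change takes $\Oh(kN)$ time.

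\section{A Deterministically Sparsified Hungarian Algorithm}\label{sec:alg}

\subsection{Review of Prices}

Given \emph{prices} $q\in\R^k$, a \emph{favorite} of observation $i$ is an index $j$ that maximizes $w_{ij}-q_j$. We will also consider transportation problems with $m$ weight vectors, each with an integer multiplicity that may be split among the sources. By linear programming duality, such a problem has an optimal solution and prices $q$ for which every vector is sent only to its favorites. Capacity scaling~\cite{ek} finds both in $(mk)^{\Oh(1)}\log N$ time when the total multiplicity is at most $N$. It only adds, subtracts and compares weights.

\subsection{Summaries of the Data}

A \emph{summary} of a set $I\subseteq[N]$ is a partition of $I$ into nonempty \emph{bins}. Each bin $B$ comes with closed, possibly unbounded, intervals $J_B(a,b)=-J_B(b,a)$ for $a\ne b$, such that
\[
w_{ia}-w_{ib}\in J_B(a,b)\quad\text{for all }i\in B.
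\]
The \emph{load} of the summary is
\[
\Delta:=\max_{a\ne b}\ \max_{t\in\R}\sum_{B:\ t\in J_B(a,b)}|B|.
\]

Prices $q$ \emph{cross} a bin $B$ if $q_a-q_b\in J_B(a,b)$ for some $a\ne b$. The crossed bins contain at most $\binom k2\Delta$ observations. In an uncrossed bin, all observations put the values $w_{ij}-q_j$ in the same strict order. They therefore share a unique favorite, which we call the favorite of the bin.

\subsection{The Proposed Algorithm}

Let $N_0$ be the small quantity of Theorem~\ref{thm:summary} below. Start with $I=[N]$, and repeat the following steps while $|I|>N_0$.
\begin{enumerate}
\item Compute a summary of $I$ with load at most $|I|/k^6$ and a small number of bins.
\item Represent each bin $B$ by one of its members, with multiplicity $|B|$. Solve this transportation problem for the current counts, obtaining prices $q$. Let $\gamma$ be the number of observations in bins crossed by $q$.
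\item Let $B$ be an uncrossed bin with favorite $a$. Say that $B$ \emph{passes test $b$} if more than $\gamma$ observations lie in uncrossed bins $B'$ with favorite $a$ and
\[
\sup J_{B'}(a,b)<\inf J_B(a,b).
\]
Call $B$ \emph{safe} if it passes test $b$ for every $b\ne a$.
\item Match the members of all safe bins to their favorites, remove them from $I$, and reduce the counts accordingly.
\end{enumerate}
Finally, duplicate each source according to its remaining count, as in~\cite{chewi}, and run the Hungarian algorithm on what is left.

\begin{thm}\label{thm:main}
The algorithm is deterministic and returns an MLE for every input.
\begin{enumerate}
\item In the word model it takes time $\Oh(kN)+2^{k^{\Oh(1)}}\omega^{\Oh(k)}$. For $\omega=\Oh(\log N)$ this is
\[
\Oh(kN)+2^{k^{\Oh(1)}}.
\]
\item In the real model it takes time $\Oh(kN\log^2k)+2^{k^{\Oh(1)}}$.
\item After one run, an MLE for the same weights and any other counts can be computed within the same bounds with the first term replaced by $\Oh(N)$.
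\end{enumerate}
\end{thm}

The term $kN$ cannot be improved. Let all counts be positive, and let all weights be $0$ except for a single $1$ in a uniformly random position. Every MLE uses that position. Take an algorithm that reads at most $kN/10$ weights, fix its coins, and run it on the zero matrix. It succeeds on the random input only if the $1$ is among the positions read in that run or among the $N$ positions returned. This has probability at most $1/10+1/k\le3/5$.

\subsection{Analysis of the Algorithm}

The analysis rests on the fact that prices with nearly correct counts determine most of the optimal matching. This principle also underlies~\cite{tn}, and the exchange argument below is standard.

\begin{lem}\label{lem:prune}
Apply steps 2 and 3 to any summary of $I$, and let $\Delta$ be its load. Some optimal matching of $I$ sends every member of every safe bin to its favorite. At most $k^4\Delta/2$ observations lie in bins that are not safe.
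\end{lem}

\begin{proof}
Let $\theta(i)$ be a favorite of $i$ at the prices $q$, and put $c_j=|\theta^{-1}(j)|$. The solution in step 2 sends each uncrossed bin entirely to its favorite. So the uncrossed bins with favorite $j$ contain at most $n_j$ observations, and
\[
\sum_j\max\{c_j-n_j,0\}\le\gamma.
\]

Choose an optimal matching $\hat\theta$ that differs from $\theta$ in as few places as possible. Draw an arc $\theta(i)\to\hat\theta(i)$ for each $i$ where they differ. Every such $i$ satisfies
\[
w_{i,\theta(i)}-w_{i,\hat\theta(i)}\ge q_{\theta(i)}-q_{\hat\theta(i)}.
\]
Around a directed cycle the right sides sum to zero. Resetting $\hat\theta$ to $\theta$ on such a cycle would keep the counts and lose no weight, contrary to the choice of $\hat\theta$. The arcs therefore form an acyclic multigraph, which decomposes into $\sum_j\max\{c_j-n_j,0\}$ simple paths. In particular, at most $\gamma$ arcs leave any source.

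Suppose that $i$ lies in a safe bin with favorite $a$ and that $\hat\theta(i)=b\ne a$. Among the more than $\gamma$ observations supplied by test $b$, some $i'$ has $\hat\theta(i')=a$. It satisfies $w_{i'a}-w_{i'b}<w_{ia}-w_{ib}$. Exchanging the labels of $i$ and $i'$ increases the weight, which is a contradiction.

For the second claim, fix $a\ne b$ and consider the uncrossed bins with favorite $a$ that fail test $b$. Their intervals $J_B(a,b)$ lie to the right of $q_a-q_b$. Let $t$ be the largest of their left endpoints. The bins among them whose interval contains $t$ hold at most $\Delta$ observations. The others have intervals entirely to the left of $t$. They hold at most $\gamma$ observations, since the bin defining $t$ fails the test. Including the crossed bins, the number of observations outside safe bins is at most
\[
\gamma+k(k-1)(\gamma+\Delta)\le k^2\Bigl[\binom k2+1\Bigr]\Delta\le\frac{k^4\Delta}2.\qedhere
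\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:prune}, the labels fixed in a round extend to an optimal matching. Hence the remaining counts are nonnegative, and any optimal solution of the remaining problem completes an MLE.

Each round shrinks $I$ by a factor of at least $2k^2$. Steps 2--4 take $\Oh(|I|)$ time plus a small term. Step 1 is bounded by Theorem~\ref{thm:summary}. The terms proportional to $|I|$ form a geometric series. There are at most $\log_2N\le\omega$ rounds, so the small terms have a small sum. The final call to the Hungarian algorithm takes $\Oh(N_0^3)$ time, which is small. With~\eqref{eq:small}, this proves the first two parts.

The summary of $[N]$ does not depend on the counts, so it can be kept. For new counts, the first round then takes $\Oh(N)$ time plus a small term. It leaves at most $N/(2k^2)$ observations, and these cost $\Oh(N)$ plus a small term in either model.
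\end{proof}

\section{Computing Summaries}

\subsection{Running Time Bounds}\label{sub:bounds}

\begin{thm}\label{thm:summary}
There is a small $N_0$ with the following property. If~\eqref{eq:distinct} holds and $|I|>N_0$, a summary of $I$ with load at most $|I|/k^6$ and a small number of bins can be computed deterministically. Up to a small additive term, the time is $\Oh(k|I|)$ in the word model and $\Oh(k|I|\log^2k)$ in the real model.
\end{thm}

We take $N_0$ larger than $2^k$ and than the size of every table built below. Since $2^\omega\ge N>N_0$ whenever a summary is computed, table addresses fit in a word and $k\le\omega$.

\subsection{An Illustrative Example}\label{sub:example}

For continuous data, the two constructions combine to give the optimal time for the unrounded log-likelihoods. The next statement covers, for instance, the isotropic Gaussians with distinct means considered in~\cite{chewi}.

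\begin{cor}
Fix distributions $P_1,\dots,P_k$ with positive densities. Assume that $\ln(p_a(X)/p_b(X))$ has no atoms when $X\sim P_j$, for all $j$ and $a\ne b$. Draw $n$ independent observations from each $P_j$. Allow real arithmetic, and the computation of $\lfloor Nw\rfloor$ for $|w|\le N$, at unit cost. Then a deterministic algorithm always returns the exact MLE, and it takes $\Oh(kN)$ time with probability tending to $1$ as $n\to\infty$.
\end{cor}

\begin{proof}
Put the observations with some $|w_{ij}|>N$ in one bin whose intervals are all $\R$. There are $o(N)$ of them in probability. Summarize the others in the word model, using the weights $M\lfloor Nw_{ij}\rfloor+ij$ shifted to be nonnegative. (If at most $N_0$ remain, use Theorem~\ref{thm:main}(2) on the whole input instead.) Divide the intervals by $MN$ and widen them by $2/N$ on each side. The result is a summary of the true weights.

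Suppose that a widened interval contains $t$. Before widening, it either contained one of $t\pm2/N$ or lay between these points. In the second case, the true differences in its bin are within $4/N$ of $t$. By the Glivenko--Cantelli theorem and the absence of atoms, the number of such differences is $o(N)$ in probability, uniformly in $t$. So the load is at most $3N/k^6$ with probability tending to $1$. Lemma~\ref{lem:prune} is valid whatever the load, and on this event it leaves $\Oh(N/k^2)$ observations. Theorem~\ref{thm:main}(2) handles the rest.
\end{proof}

\subsection{Proofs}\label{sub:proofs}

\subsubsection{Comparing All Differences in Linear Time}

We use two operations of Fredman and Willard~\cite{fw}, which apply to integers of $\Oh(1)$ words after preprocessing polynomial in $\omega$. The position of the leading bit can be found in constant time. Also, for any prescribed $r$ bit positions with $r^4=\Oh(\omega)$, the bits in those positions can be gathered in constant time into known places of a field of $\Oh(r^4)$ bits.

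We also need the following form of a lemma of Goemans (see~\cite{radzik}).

\begin{lem}\label{lem:scales}
Let $z_1,\dots,z_m$ be nonzero integer combinations of $d$ real numbers, with coefficients of absolute value at most $2^k$. If $|z_{t+1}|\le|z_t|/2$ for all $t<m$, then $m=\Oh(d(k+\log d))$.
\end{lem}

\begin{proof}
Each $|z_t|$ exceeds the sum of the later absolute values, so the $2^m$ subset sums are distinct. Their coefficient vectors are then distinct too, and $2^m\le(m2^{k+1}+1)^d$.
\end{proof}

The next proof inserts one coordinate at a time, as in the point location method of Dobbin and Lipton~\cite{dl}. From fusion trees~\cite{fw} it takes the idea of guessing a nearby key from a few bits and then making one full comparison. The keys here are all short sums of thresholds added to earlier coordinates, and only one of them is evaluated per coordinate.

\begin{lem}\label{lem:locate}
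Let $T$ be a set of $k^{\Oh(1)}$ integers of $\Oh(\omega)$ bits. In a small amount of time one can build a tree of small size with the following property. Given nonnegative integers $x_1,\dots,x_k$ of $\Oh(\omega)$ bits, one reaches in $\Oh(k)$ time a leaf that determines the sign of $x_a-x_b-\tau$ for all $a,b\in[k]$ and $\tau\in T$.
\end{lem}

\begin{proof}
Let $G_j$ be the set of sums of at most $2^{k-j}$ elements of $T\cup(-T)$, with repetitions and the empty sum allowed. Then
\[
|G_j|\le(2^k+1)^{|T|},\qquad G_j\subseteq G_j-G_j\subseteq G_{j-1}.
\]
Put $\epsilon_j=243^{\,j-k}/10$. An \emph{$\epsilon$-estimate} of $z$ is a number $\tilde z$ with $|\tilde z-z|\le\epsilon|z|$. For $\epsilon\le1/10$ it has the same sign as $z$, and it is zero exactly when $z$ is. The \emph{scale} of a nonzero estimate is $s=\lfloor\log_2|\tilde z|\rfloor+3$. It satisfies
\begin{equation}\label{eq:scale}
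1/9\le|z|/2^s\le1/3.
\end{equation}
The \emph{digit} of $x$ at scale $s$ is $\dig_s(x)=\lfloor64\{x/2^s\}\rfloor/64$. It is given by six consecutive bits of $x$.

We describe a sequence of \emph{reads} from the input. A node of the tree is a sequence of answers. Anything determined by $T$ and these answers is computed when the tree is built, and costs nothing at query time. There are $k$ stages, and after stage $j$ the answers determine the following, for all $b\le a\le j$ and $\tau\in G_j$:
\begin{itemize}
\item[(i)] an $\epsilon_j$-estimate of $x_a-x_b-\tau$;
\item[(ii)] if this estimate is nonzero, the digit of $x_a$ at its scale.
\end{itemize}
An estimate is never changed once made. For $a=b$ we use the exact value $-\tau$. Thus stage 1 only reads the digits of $x_1$ required by (ii). Since $T\cup(-T)\subseteq G_k$, property (i) after stage $k$ gives all the required signs.

Consider stage $j\ge2$, and write $x=x_j$. A \emph{key} is an expression $x_a+\tau$ with $a<j$ and $\tau\in G_j$. We already have an $\epsilon_{j-1}$-estimate of the difference of any two keys.

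\emph{First read.} Read the digits of $x$ at the scales of all existing estimates. We use them to decide a duel between each two keys $y=x_a+\tau$ and $y'=x_b+\tau'$, named so that $a\ge b$. Put $z=y-y'$. If $z=0$, choose the winner arbitrarily. Otherwise let $s$ be the scale of the estimate of $z$. By (ii) we know
\[
\rho=\bigl\|\dig_s(x)-\dig_s(x_a)-\tau/2^s\bigr\|,
\]
which differs from $\|(x-y)/2^s\|$ by less than $1/64$. Let $y$ win if $\rho<1/15$, and let $y'$ win otherwise.

If $|x-y|\le|z|/10$, then~\eqref{eq:scale} gives $\rho<1/30+1/64<1/15$, so $y$ wins. If $|x-y'|\le|z|/10$, then
\[
1/10\le|x-y|/2^s\le11/30,
\]
so $\rho>1/10-1/64>1/15$ and $y'$ wins. The loser is therefore at distance more than $|z|/10$ from $x$. By the triangle inequality,
\begin{equation}\label{eq:duel}
|x-\text{winner}|\le11\,|x-\text{loser}|.
\end{equation}
This also holds when $z=0$.

Now let $y$ be a key with the most wins. For every other key $y'$, either $y$ beats $y'$ or $y$ beats a key that beats $y'$. Otherwise $y'$ would have more wins than $y$. (The same argument is used for selection with imprecise comparisons in~\cite{afhn}.) By~\eqref{eq:duel},
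\begin{equation}\label{eq:near}
|x-y|\le121\,|x-y'|\quad\text{for every key }y'.
\end{equation}

\emph{Second read.} The current node stores the index $a$ and the integer $\tau$ with $y=x_a+\tau$. Compute $x-y$, and read its sign, the position of its leading bit, and its $\Oh(k)$ leading bits. This gives an $\epsilon_{j-1}$-estimate of $x-y$. For each key $y'$, estimate $x-y'$ by adding the estimates of $x-y$ and $y-y'$. By~\eqref{eq:near}, the error is at most
\[
\epsilon_{j-1}\bigl(|x-y|+|y-y'|\bigr)\le243\,\epsilon_{j-1}|x-y'|=\epsilon_j|x-y'|.
\]
This establishes (i).

\emph{Third read.} Read the digits of $x$ at the scales of the new estimates. This establishes (ii).

It remains to bound the costs. On any input, the estimated quantities are integer combinations of the $x_a$ and the elements of $T$, with coefficients at most $2^k$ in absolute value. List the distinct scales in decreasing order, keep every third one, and choose one quantity for each. By~\eqref{eq:scale}, each is at most $3/8$ of the preceding one in absolute value. Lemma~\ref{lem:scales} shows that the number of scales is at most some $\sigma=k^{\Oh(1)}$, independently of the input.

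The first and third reads thus gather at most $6\sigma$ prescribed bits, and have $2^{k^{\Oh(1)}}$ possible answers. The second read has $\omega2^{\Oh(k)}$ possible answers. Each read takes constant time, and its answer indexes an array of children. A query makes at most $3k$ reads and so takes $\Oh(k)$ time.

We build the tree from the root by trying all answers. A node whose estimates have more than $\sigma$ scales is reached by no input and is not expanded. The tree has $2^{k^{\Oh(1)}}\omega^{k}$ nodes at most. The work at each node is polynomial in $k$, $|G_1|$, $\omega$ and its number of children. The total is small.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:summary} in the Word Model}

We cannot afford to compute the quantiles of all $\binom k2$ differences. Instead we change the thresholds as we go, by multiplicative weights~\cite{lw}. Reweighting is used in the same way to obtain low crossing numbers in~\cite{cw}.

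Let $C$ be the largest weight, and let $U=\{-C,\dots,C\}$. Put
\[
\eta=1/(7k^6),\qquad E=\lceil\log_2|U|\rceil/\eta.
\]
We may assume $N_0\ge E$. Split $I$ into $E$ nonempty batches of size at most $2|I|/E$. For each pair $a<b$, maintain a measure $\mu$ on $U$, initially the counting measure. Process the batches in turn as follows.

For each pair, choose a set $T_{ab}\subseteq U$ of at most $1/\eta$ thresholds such that every \emph{gap}, meaning a maximal run of consecutive integers in $U\setminus T_{ab}$, has measure at most $\eta\mu(U)$. To do so, move from left to right and place a threshold whenever the measure accumulated since the previous one exceeds $\eta\mu(U)$.

Apply Lemma~\ref{lem:locate} to $T=\bigcup_{a<b}T_{ab}$, and send the weight vector of each observation in the batch to its leaf. Each nonempty leaf becomes a bin $B$. The leaf determines the threshold or gap that contains $w_{ia}-w_{ib}$. Let $J_B(a,b)$ be that single point or the convex hull of that gap.

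Then update the measures. Fix a pair. For $t$ in a gap, let $\phi(t)$ be the fraction of the batch whose difference lies in that gap. For $t\in T_{ab}$, let $\phi(t)=0$. Multiply $\mu(t)$ by $1+\phi(t)$.

The fractions of the different gaps sum to at most $1$, so one update multiplies $\mu(U)$ by at most $1+\eta$. Let $\phi_e$ be the function for batch $e$. Since $2^\phi\le1+\phi$ on $[0,1]$, the final measure satisfies
\[
2^{\sum_e\phi_e(t)}\le\mu(t)\le|U|(1+\eta)^E
\]
for every $t\in U$. Hence $\sum_e\phi_e(t)\le\log_2|U|+2\eta E\le3\eta E$. At most $6\eta|I|$ observations are therefore assigned a gap containing $t$. By~\eqref{eq:distinct}, at most one is assigned the threshold $t$ itself. All intervals have integer endpoints, so one that contains a real number $t$ also contains $\lfloor t\rfloor$. The load is thus at most
\[
6\eta|I|+1\le7\eta|I|=|I|/k^6.
\]

Each observation costs $\Oh(k)$ time. Each measure is constant on each of $\Oh(E/\eta)$ intervals, with rational values of $\Oh(E\omega)$ bits, and is stored in that form. The fractions $\phi$ are computed from the sizes of the bins. So choosing the thresholds, building the $E$ trees and updating the measures take a small amount of time in total, and the number of bins is small. \qed

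\subsubsection{Proof of Theorem~\ref{thm:summary} in the Real Model}

Following Fredman~\cite{fredman}, we precompute one decision tree and run it on many groups of bounded size. The tree comes from the next result.

\begin{thm}[Kane, Lovett and Moran, {\cite[Corollary 1.9]{klm}}]
For every $H\subseteq\{-1,0,1\}^m$ with $m,|H|\ge2$, there is a deterministic decision tree of depth $\Oh(m\log m\log|H|)$ that determines, for any $x\in\R^m$, the signs of all $\langle v,x\rangle$ with $v\in H$. Each query asks for the sign of $\langle v,x\rangle$ or $\langle v-v',x\rangle$, where $v,v'\in H$.
\end{thm}

Put $h=4k^6$ and $g=k^2h^2$, and assume $N_0\ge gh$. Apply the theorem to the $m=gk$ weights of $g$ observations and the forms
\[
(w_{ia}-w_{ib})-(w_{i'a}-w_{i'b}),\qquad i\ne i',\ a\ne b.
\]
The tree has depth $\Oh(gk\log^2k)$. Each query has at most eight terms and takes constant time. A leaf determines the order of the $g$ differences for every pair $a<b$. Such a tree can be found in time $2^{k^{\Oh(1)}}$ by minimax search over sequences of queries and answers. In this search, linear programming decides whether the answers are consistent and whether they determine all the signs.

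Split $I$ into $L=\lfloor|I|/g\rfloor$ groups of size $g$, and run the tree on each. This takes $\Oh(k|I|\log^2k)$ time. Any leftover observations form one bin whose intervals are all $\R$.

We merge the sorted groups by regular sampling, as in~\cite{mp}. Fix $a<b$. In each group, cut the sorted differences into $h$ runs of length $g/h$, and call the last value of each run a \emph{pivot}. A run lies in $[z^-,z^+]$, where $z^+$ is its pivot and $z^-$ is the preceding pivot or $-\infty$. As \emph{thresholds}, take $\pm\infty$ and every $L$th smallest of the $hL$ pivots. Give each observation the interval $[z^-,z^+]$ of its run, rounded outward to thresholds.

Using linear-time selection, the thresholds can be found and compared with all pivots in $\Oh(h^2L)$ time per pair, or $\Oh(|I|)$ in total. Put two observations in the same bin if they occupy the same position in their groups, the groups reach the same leaf, and corresponding pivots compare in the same way with the thresholds. Such observations receive the same intervals. There are $2^{k^{\Oh(1)}}$ bins, and they are formed in $\Oh(|I|)$ further time, plus a small term, by storing the comparison outcomes in a trie.

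To bound the load, fix a pair and $t\in\R$. Let $K$ be the open interval from the largest threshold below $t$ to the smallest threshold above $t$. By~\eqref{eq:distinct}, it contains fewer than $2L$ pivots. If the rounded interval of a run contains $t$, then $[z^-,z^+]$ meets $K$. A group with $r$ pivots in $K$ has at most $r+1$ such runs. So there are at most $3L$ such runs altogether, and the load is at most
\[
3L\frac gh+g\le\frac{4|I|}h=\frac{|I|}{k^6}.
\]
This completes the proof. \qed

\end{document}
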